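# A SHORT PROOF OF STRONG CONVERGENCE FOR A HIERARCHICAL VARIATIONAL INEQUALITY WITH GENERALIZED DEMIMETRIC MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Eslamian's strong convergence theorem for an inertial hybrid steepest-descent method, with a necessary correction. The proof rests on one inequality along one subsequence. It needs neither a preliminary bound on the iterates nor a lemma on recursive inequalities. The printed theorem is false, because it lets the relaxation parameters approach their upper bounds too quickly. We prove convergence when the step sizes are negligible compared with the distances to these bounds, in particular when the parameters stay away from them. The same argument covers every other instance in which the printed conclusion is true.

**Keywords.** Hierarchical variational inequality; Generalized demimetric mappings; Hybrid steepest-descent method; Strong convergence.

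## 1. INTRODUCTION

Throughout, $\mathcal H$ is a real Hilbert space. For an operator $F:\mathcal H\to\mathcal H$ and a nonempty closed convex set $C\subset\mathcal H$, the variational inequality problem asks for a point of
$$VI(C,F)=\{x^*\in C:\ \langle Fx^*,y-x^*\rangle\ge0\ \text{ for all }y\in C\}.$$
The problem is called hierarchical when $C$ is given as a set of fixed points. For $C=\operatorname{Fix}(T)$, with $T$ nonexpansive and $F$ strongly monotone and Lipschitz continuous, Yamada [1] solved it by the hybrid steepest-descent method $x_{n+1}=(I-\gamma\beta_nF)Tx_n$. Versions for sequences of quasi-nonexpansive mappings were obtained by Hirstoaga [2], Aoyama and Kohsaka [3], and Cegielski [4], among others.

The following class is due to Kawasaki and Takahashi [5].

**Definition 1.1.** For real $\zeta\ne0$, a mapping $T:\mathcal H\to\mathcal H$ is *$\zeta$-generalized demimetric* if it has a fixed point and
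$$\zeta\langle x-q,x-Tx\rangle\ge\|x-Tx\|^2\qquad(x\in\mathcal H,\ q\in\operatorname{Fix}(T)).\tag{1.1}$$

Eslamian [6, Theorem 3.1] stated a strong convergence theorem for an inertial form of Yamada's method with two finite families of such mappings. His proof takes the usual route. It bounds the iterates by induction, derives two recursive inequalities for $\|x_n-x^*\|^2$, and applies a lemma of He and Yang [7]. In related proofs this last role is played by the lemmas of Xu [8] and Maingé [9], or by that of Saejung and Yotkaew [10].

The purpose of this paper is to remove all three stages. If $x_n\not\to x^*$, there are infinitely many steps at which $\|x_n-x^*\|$ hardly decreases and ends above a fixed positive level. At these steps a single inequality, (3.4) below, yields in turn boundedness, vanishing residuals and convergence to $x^*$, which is a contradiction. The only outside results needed are the projection theorem, Banach's contraction principle and the weak sequential compactness of closed balls.

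The idea of examining the steps at which the distance fails to decrease is Maingé's [9]. The closest argument we know is that of Barros, Guigues, Behling and Santos [11, Lemma 3.1]. They use telescoping and level crossings to prove a lemma on recursive inequalities, which they apply to Halpern's iteration in $\mathbb R^n$. Our Lemma 2.1 uses the same two devices, and it is a discrete relative of the fluctuation lemma for differential equations [12]. The simplification comes from selecting the steps before bounding the iterates, measuring the decrease against $\beta_n$, and using unsquared distances, which makes the right side of (3.4) automatically bounded.

The statement in [6] needs a correction. Its step (3.13) does not follow from its hypotheses, and Example 3.1 below satisfies those hypotheses but not the conclusion. The step is valid if the relaxation parameters stay away from their upper bounds. Theorem 3.1 proves convergence under the weaker condition (vi). Theorem 3.2 shows that, under the printed hypotheses alone, convergence holds exactly when that step is valid. Thus no true case of the printed theorem is lost. Section 4 gives corrected forms of two applications.

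## 2. PRELIMINARIES

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The projection $P_Cx$ of $x$ onto a nonempty closed convex set $C$ is the unique $u\in C$ with $\langle x-u,y-u\rangle\le0$ for all $y\in C$. The mapping $P_C$ is nonexpansive.

**Definition 2.1.** Let $l,\delta,\kappa>0$. An operator $F:\mathcal H\to\mathcal H$ is

- *$l$-Lipschitz continuous* if $\|Fx-Fy\|\le l\|x-y\|$ for all $x,y$;
- *$\delta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y$;
- *$\kappa$-inverse-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\kappa\|Fx-Fy\|^2$ for all $x,y$.

**Definition 2.2.** The mapping $I-T$ is *demiclosed at $0$* if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ together imply $Tu=u$.

**Lemma 2.1.** *Let $s_n\ge0$, $\beta_n>0$ and $\sum_n\beta_n=\infty$. If $s_n\not\to0$, then there are $\rho>0$ and an infinite set $N\subset\mathbb N$ such that*
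$$s_{n+1}>\rho\quad\text{and}\quad s_n\le s_{n+1}+o(\beta_n)\qquad(n\in N,\ n\to\infty).$$

*Proof.* Choose $\rho>0$ with $s_n>\rho$ infinitely often. If also $s_n\le\rho$ infinitely often, take $N=\{n:s_n\le\rho<s_{n+1}\}$. Otherwise $s_n>\rho$ for all large $n$. For each integer $\nu\ge1$ we have $s_n-s_{n+1}\le\beta_n/\nu$ infinitely often, since otherwise summation gives $s_n\to-\infty$. Let $N$ consist of one large such index for each $\nu$, chosen in increasing order. $\square$

## 3. THE ALGORITHM AND ITS CONVERGENCE ANALYSIS

Apart from (vi), the hypotheses below are those of [6, Theorem 3.1].

**Theorem 3.1.** *For $1\le i\le m$ and $1\le j\le k$, let $T^{(i)},S^{(j)}:\mathcal H\to\mathcal H$ be generalized demimetric with constants $\zeta^{(i)},\vartheta^{(j)}\neq0$, whose signs are denoted by $l^{(i)},r^{(j)}$. Assume that all $I-T^{(i)}$ and $I-S^{(j)}$ are demiclosed at $0$ and that*
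$$\Omega=\bigcap_{i=1}^m\operatorname{Fix}(T^{(i)})\cap\bigcap_{j=1}^k\operatorname{Fix}(S^{(j)})\ne\emptyset.$$
*Let $F:\mathcal H\to\mathcal H$ be $l$-Lipschitz continuous and $\delta$-strongly monotone, and fix $\gamma\in(0,2\delta/l^2)$ and $\alpha^*>0$. Starting from any $x_0,x_1\in\mathcal H$, put*
$$\begin{cases}
w_n=x_n+\alpha_n^*(x_n-x_{n-1}),\\
y_n=w_n+\sum_{i=1}^m a^{(i)}l^{(i)}\theta_n^{(i)}(T^{(i)}w_n-w_n),\\
z_n=y_n+\sum_{j=1}^k b^{(j)}r^{(j)}\delta_n^{(j)}(S^{(j)}y_n-y_n),\\
x_{n+1}=z_n-\gamma\beta_nFz_n,\qquad n\ge1,
\end{cases}\tag{3.1}$$
*where, for all $i$, $j$ and $n$,*

- (i) $\beta_n\in(0,1)$, $\beta_n\to0$ *and* $\sum_n\beta_n=\infty$;
- (ii) $a^{(i)},b^{(j)}>0$ *and* $\sum_ia^{(i)}=\sum_jb^{(j)}=1$;
- (iii) $0<c^{(i)}\le\theta_n^{(i)}<2/|\zeta^{(i)}|$;
- (iv) $0<d^{(j)}\le\delta_n^{(j)}<2/|\vartheta^{(j)}|$;
- (v) $0\le\alpha_n^*\le\alpha^*$ *and* $\alpha_n^*\|x_n-x_{n-1}\|\le\varepsilon_n$, *where* $\varepsilon_n>0$ *and* $\varepsilon_n/\beta_n\to0$.

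*Then $VI(\Omega,F)$ consists of one point $x^*$. Moreover, $x_n\to x^*$ provided that, for all $i$ and $j$,*

- (vi) $\dfrac{\beta_n}{2/|\zeta^{(i)}|-\theta_n^{(i)}}\to0$ *and* $\dfrac{\beta_n}{2/|\vartheta^{(j)}|-\delta_n^{(j)}}\to0$.

*In particular, $x_n\to x^*$ if $\limsup_n\theta_n^{(i)}<2/|\zeta^{(i)}|$ and $\limsup_n\delta_n^{(j)}<2/|\vartheta^{(j)}|$ for all $i$ and $j$.*

*Proof.* **Standard facts.** The facts in this first part are well known (compare [1], [13, Proposition 2.6] and [14, Theorem 2.1.39]), and we include their proofs.

If $T$ is $\zeta$-generalized demimetric, a point $q$ satisfies the inequality in (1.1) for all $x$ exactly when $Tq=q$, as one sees by taking $x=q$. Hence $\Omega$ is closed and convex. The mapping $G=I-\gamma F$ satisfies
$$\|Gx-Gy\|^2\le(1-2\gamma\delta+\gamma^2l^2)\|x-y\|^2,$$
so it is $(1-\eta)$-Lipschitz continuous for some $\eta\in(0,1)$. By Banach's principle, $VI(\Omega,F)=\operatorname{Fix}(P_\Omega G)$ is a single point $x^*$.

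If $T$ as above fixes $x^*$ and $\theta>0$, expanding the square and using (1.1) gives
$$\|x+\operatorname{sgn}(\zeta)\,\theta\,(Tx-x)-x^*\|^2\le\|x-x^*\|^2-\theta\Big(\frac2{|\zeta|}-\theta\Big)\|Tx-x\|^2.$$
Average these inequalities over each family. By convexity of $\|\cdot\|^2$,
$$\|z_n-x^*\|\le\|y_n-x^*\|\le\|w_n-x^*\|,\qquad \xi_n\le\|w_n-x^*\|^2-\|z_n-x^*\|^2,\tag{3.2}$$
where
$$\begin{aligned}\xi_n={}&\sum_{i=1}^m a^{(i)}\theta_n^{(i)}\Big(\frac2{|\zeta^{(i)}|}-\theta_n^{(i)}\Big)\|T^{(i)}w_n-w_n\|^2\\&+\sum_{j=1}^k b^{(j)}\delta_n^{(j)}\Big(\frac2{|\vartheta^{(j)}|}-\delta_n^{(j)}\Big)\|S^{(j)}y_n-y_n\|^2.\end{aligned}\tag{3.3}$$

**Convergence.** Suppose that $s_n=\|x_n-x^*\|$ does not tend to $0$, and take $\rho$ and $N$ from Lemma 2.1. *For the rest of the proof, $n$ runs through $N$.* By (3.1),
$$x_{n+1}-x^*=(1-\beta_n)(z_n-x^*)+\beta_n(Gz_n-Gx^*)-\gamma\beta_nFx^*.$$
Taking the inner product with the unit vector $(x_{n+1}-x^*)/s_{n+1}$, we get
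$$s_{n+1}\le(1-\eta\beta_n)\|z_n-x^*\|+\gamma\beta_n\frac{\langle Fx^*,x^*-x_{n+1}\rangle}{s_{n+1}}.$$
By (v) and the choice of $N$, we also have $\|w_n-x^*\|\le s_n+\varepsilon_n\le s_{n+1}+o(\beta_n)$. Therefore
$$\boxed{\ \frac{\|w_n-x^*\|-\|z_n-x^*\|}{\beta_n}+\eta\|z_n-x^*\|\le\gamma\,\frac{\langle Fx^*,x^*-x_{n+1}\rangle}{\|x^*-x_{n+1}\|}+o(1).\ }\tag{3.4}$$

The right side is at most $\gamma\|Fx^*\|+o(1)$. Both terms on the left are nonnegative, so both are bounded. Hence $z_n$ and $w_n$ are bounded, and factoring the difference of squares in (3.2) gives $\xi_n=O(\beta_n)$. By (ii)–(iv) and (vi),
$$T^{(i)}w_n-w_n\to0\quad\text{and}\quad S^{(j)}y_n-y_n\to0\qquad\text{for all }i,j.\tag{3.5}$$

It follows that $y_n-w_n\to0$ and $z_n-y_n\to0$. Also $x_{n+1}-z_n=-\gamma\beta_nFz_n\to0$, because $Fz_n$ is bounded. After passing to an infinite subset of $N$, the sequences $w_n,y_n,z_n,x_{n+1}$ therefore have a common weak limit $\hat x$. By (3.5) and demiclosedness, $\hat x\in\Omega$.

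On the right of (3.4), the numerator now tends to $\langle Fx^*,x^*-\hat x\rangle\le0$, while the denominator exceeds $\rho$. So (3.4) forces $z_n\to x^*$. Then $x_{n+1}\to x^*$, which contradicts $s_{n+1}>\rho$. $\square$

The next result determines what is true without (vi). Its condition (R) is the implication asserted at (3.13) in [6].

**Theorem 3.2.** *In the setting of Theorem 3.1, assume only (i)–(v). Then $x_n\to x^*$ if and only if*

- (R) *the limits (3.5) hold along every subsequence on which $\xi_n\to0$.*

*Proof.* The preceding proof used (vi) only to pass from $\xi_n=O(\beta_n)$ to (3.5). Since $\beta_n\to0$, condition (R) does this as well.

Conversely, if $x_n\to x^*$, then $w_n\to x^*$ and $y_n\to x^*$ by (v) and (3.2). Inequality (1.1) implies $\|x-Tx\|\le|\zeta|\,\|x-q\|$. Applying this to each mapping with $q=x^*$ gives (3.5) along the whole sequence. $\square$

Conditions (i)–(v) alone do not suffice. The obstruction is known from Halpern's iteration, where $\beta_n\to0$ and $\sum_n\beta_n=\infty$ do not ensure convergence for every nonexpansive mapping; see Suzuki [15]. We adapt it to (3.1).

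**Example 3.1.** Let $\mathcal H=\mathbb R$, $m=k=1$, $Tx=-x$, $S=I$ and $Fx=x-1$. We may take $\zeta=2$ and $\vartheta=l=\delta=\gamma=1$. Here $\Omega=\{0\}$, so $x^*=0$. Fix $K\ge1$ and put
$$\beta_n=\begin{cases}1/(2Kn),&n\text{ odd},\\1/(2Kn^2),&n\text{ even},\end{cases}\qquad\theta_n=1-K\beta_n\in[\tfrac12,1),$$
with $\delta_n=1$, $\alpha_n^*=0$ and $\varepsilon_n=\beta_n^2$. All hypotheses of [6, Theorem 3.1] hold. The iteration gives $z_n=-(1-2K\beta_n)x_n$ and
$$x_n+x_{n+1}=\beta_n(1+2Kx_n-z_n).$$
Suppose that $x_n\to0$. Then $x_n+x_{n+1}=\beta_n(1+o(1))$. The sum of the $\beta_n$ diverges over odd $n$ and converges over even $n$, so
$$x_1+(-1)^{M+1}x_{M+1}=\sum_{n=1}^M(-1)^{n+1}(x_n+x_{n+1})\to+\infty\qquad(M\to\infty).$$
This is a contradiction. Thus $x_n\not\to x^*$, whatever the starting points.

The first quotient in (vi) equals $1/K$ here, and the second tends to $0$. Hence (vi) cannot be weakened to an eventual upper bound by any fixed positive constant.

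## 4. APPLICATIONS

The following results are corrected forms of [6, Theorems 4.1 and 4.4], obtained by essentially the same reductions.

### 4.1. The triple hierarchical variational inequality problem

**Theorem 4.1.** *Let $T^{(i)}$, $F$ and $\gamma$ be as in Theorem 3.1, and put $C=\bigcap_i\operatorname{Fix}(T^{(i)})$. For $1\le j\le k$, let $A^{(j)}$ be $\kappa^{(j)}$-inverse-strongly monotone, and suppose that these operators have a common zero in $C$. Replace the third line of (3.1) by*
$$z_n=y_n-\sum_{j=1}^kb^{(j)}\delta_n^{(j)}A^{(j)}y_n,$$
*and assume (i)–(vi) with $\vartheta^{(j)}=1/\kappa^{(j)}$. Then $x_n$ converges strongly to the unique point of $VI\big(\bigcap_jVI(C,A^{(j)}),F\big)$.*

*Proof.* Fix $j$ and drop it from the notation. The mapping $S=I-A$ is $(1/\kappa)$-generalized demimetric, with $\operatorname{Fix}(S)=A^{-1}(0)$. If $u_n\rightharpoonup u$ and $Au_n\to0$, then
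$$\kappa\|Au_n-Au\|^2\le\langle Au_n-Au,u_n-u\rangle\to0,$$
so $Au=0$. Thus $I-S$ is demiclosed at $0$.

If $u\in VI(C,A)$ and $q\in C\cap A^{-1}(0)$, then $\kappa\|Au\|^2\le\langle Au,u-q\rangle\le0$. Hence $VI(C,A)=C\cap\operatorname{Fix}(S)$, and Theorem 3.1 applies. $\square$

### 4.2. The generalized multiple-set split feasibility problem

**Theorem 4.2.** *For $1\le i\le m$ and $1\le j\le k$, let $B^{(j)}:\mathcal H\to\mathcal H^{(j)}$ be nonzero bounded linear operators into real Hilbert spaces, and let $C^{(i)}\subset\mathcal H$ and $Q^{(j)}\subset\mathcal H^{(j)}$ be closed convex sets with*
$$\Omega=\bigcap_iC^{(i)}\cap\bigcap_j(B^{(j)})^{-1}(Q^{(j)})\ne\emptyset.$$
*Let $F$ and $\gamma$ be as in Theorem 3.1. Replace the middle lines of (3.1) by*
$$y_n=\sum_ia^{(i)}P_{C^{(i)}}w_n,\qquad z_n=y_n-\sum_jb^{(j)}\delta_n^{(j)}(B^{(j)})^*(I-P_{Q^{(j)}})B^{(j)}y_n.$$
*Assume (i), (ii), (iv), (v) and the second limit in (vi), with $\vartheta^{(j)}=\|B^{(j)}\|^2$. Then $x_n$ converges strongly to the unique point of $VI(\Omega,F)$.*

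*Proof.* The characterization in Section 2 shows that $I-P$ is $1$-inverse-strongly monotone for every metric projection $P$. As in the preceding proof, $P_{C^{(i)}}$ is then $1$-generalized demimetric and $I-P_{C^{(i)}}$ is demiclosed at $0$. It also follows that $A^{(j)}=(B^{(j)})^*(I-P_{Q^{(j)}})B^{(j)}$ is $\|B^{(j)}\|^{-2}$-inverse-strongly monotone, and that
$$\langle A^{(j)}x,x-q\rangle\ge\|(I-P_{Q^{(j)}})B^{(j)}x\|^2\qquad(x\in\mathcal H,\ q\in\Omega).$$
So the zero set of $A^{(j)}$ is $(B^{(j)})^{-1}(Q^{(j)})$. Apply Theorem 4.1 with $T^{(i)}=P_{C^{(i)}}$ and $\zeta^{(i)}=\theta_n^{(i)}=1$. By its proof, the constraint set there equals $\Omega$. $\square$

## REFERENCES

[1] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: D. Butnariu, Y. Censor, S. Reich (eds.), Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, 473–504.

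[2] S.A. Hirstoaga, Iterative selection methods for common fixed point problems, *J. Math. Anal. Appl.* 324 (2006), 1020–1035.

[3] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.* 2014 (2014), Article 17.

[4] A. Cegielski, Application of quasi-nonexpansive operators to an iterative method for variational inequality, *SIAM J. Optim.* 25 (2015), 2165–2181.

[5] T. Kawasaki, W. Takahashi, A strong convergence theorem for countable families of nonlinear nonself mappings in Hilbert spaces and applications, *J. Nonlinear Convex Anal.* 19 (2018), 543–560.

[6] M. Eslamian, A hierarchical variational inequality problem for generalized demimetric mappings with applications, *J. Nonlinear Var. Anal.* 5 (2021).

[7] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.* 2013 (2013), Article ID 942315.

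[8] H.K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* 66 (2002), 240–256.

[9] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.* 16 (2008), 899–912.

[10] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.* 75 (2012), 742–750.

[11] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

[12] W.M. Hirsch, H. Hanisch, J.-P. Gabriel, Differential equation models of some parasitic infections: methods for the study of asymptotic behavior, *Comm. Pure Appl. Math.* 38 (1985), 733–753.

[13] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.* 26 (2001), 248–264.

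[14] A. Cegielski, Iterative Methods for Fixed Point Problems in Hilbert Spaces, Lecture Notes in Mathematics 2057, Springer, Heidelberg, 2012.

[15] T. Suzuki, Reich's problem concerning Halpern's convergence, *Arch. Math.* 92 (2009), 602–613.
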